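# A sharp ceiling on the likelihood gain of non-stationary Gaussian triggering kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Dong et al. (2023) model COVID-19 cases by a Hawkes process whose spatial kernel is built from $R$ fields of equal-area ellipses with axis ratio at most $U$. We determine how much such fields can add to the log-likelihood objective of that study. On any $N$ events, for any $R$ and any networks, the gain over a stationary isotropic kernel is at most $(N-1)\log U$, and this bound is best possible. We then fit the model to uniform noise, with a constant background and networks of unrestricted size. For large $N$, and up to additive constants independent of $U$, the gain per event is $\frac12\log U$ when $R=1$ and $\log U$ when $R\ge2$. With the hyper-parameters stated for the Cali data the ceiling is below 1,733, whereas the reported gain over the ETAS baseline is 43,220.

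## 1 Introduction

Neural networks are now widely used to let the triggering kernel of a point process change from place to place. The case for this flexibility often rests on a higher log-likelihood than that of a stationary baseline. To interpret such a comparison, one should know how large the increase can be, and how large it is when the data contain no structure.

We study both questions for the model of Dong et al. (2023). There, each location carries a mixture of $R$ Gaussian functions whose ellipses have a common area, and the kernel is the inner product of two such mixtures. The distance between the focus points is bounded, so every ellipse has axis ratio at most a number $U$. That study introduces $U$ to control the error of an integral approximation.

We show that $U$ also limits the fit. Under the approximate log-likelihood used for training, each kernel of the model has an explicit stationary isotropic counterpart that loses at most $\log U$ per event, on every dataset. An example shows that $\log U$ cannot be reduced. At the value of $U$ chosen for Cali, a stationary kernel retains more than 95% of the reported advantage over ETAS.

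Our main technical result concerns uniform noise, fitted with a constant background and unrestricted fields. Two components reach the ceiling up to a constant per event. One component reaches half of it, again up to a constant. The upper bound for one component must cover every assignment of parents and ellipses to events, and it follows from a sharp-order bound on products of Gaussian densities along a forest. The gain on noise is proportional to $N$ for every fixed $U>1$.

After a review of the literature, Section 2 sets up the model. Section 3 gives the ceiling and treats nearly circular ellipses, and Section 4 treats noise. Section 5 applies the bounds to the Cali study, and Section 6 concludes. Proofs are in the appendices.

**Related work.** The ellipse kernel is due to Higdon et al. (1999) and was extended by Paciorek and Schervish (2006). The closest result to ours is Proposition 1 of Dong et al. (2023), which bounds the integral term of the likelihood. Its proof dominates one Gaussian feature by an isotropic one, and our inequality (4) is a tight version of that step for the whole kernel. Integral approximations for ETAS are discussed by Schoenberg (2013). These works do not bound the gain from non-stationarity, and we know of no earlier bound for it.

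Unbounded Gaussian mixture likelihoods go back to Kiefer and Wolfowitz (1956), and Hathaway (1985) removes the degeneracy by bounding ratios of scales. Our bounds quantify the effect of a similar constraint when each event has its own covariance. Fitting noise to measure capacity follows Zhang et al. (2017). Chukwuemeka et al. (2026) find empirically that likelihood alone does not reveal whether a neural Hawkes model has learned meaningful dynamics.

Our proofs borrow the branching expansion (Hawkes and Oakes, 1974), the EM inequality (Veen and Schoenberg, 2008), the integral of a maximized likelihood (Shtarkov, 1987), and local Poisson limits (Penrose and Yukich, 2003).

## 2 Model description and preliminary analysis

We observe events $(t_i,s_i)$, $i=1,\dots,N$, in $[0,T]\times\mathcal S$. The region $\mathcal S\subset\mathbb R^2$ is compact, with positive area and a boundary of area zero. The conditional intensity is

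$$\lambda(t,s)=\mu(s)+\sum_{t_j<t}\nu(t-t_j)\,\upsilon(s,s_j),\qquad \nu(t)=Ce^{-t^2/2\sigma^2}.$$

The background $\mu$ is a constant $\lambda_0$ plus isotropic Gaussian densities at fixed landmarks, with weights $\gamma_l$. The coefficients $\lambda_0,\gamma_l,C$ are non-negative.

Write $\mathcal N(x;V)$ for the centered normal density with covariance $V$. Let $\mathcal E_U$ be the set of positive definite $2\times2$ matrices with determinant one and eigenvalues in $[1/U,U]$. The spatial kernel is

$$\upsilon(s,s')=\sum_{r,r'=1}^R w_s^{(r)}w_{s'}^{(r')}\,\mathcal N\big(s-s';\,\tau^2(S_s^{(r)}+S_{s'}^{(r')})\big),\tag{1}$$

where $w_s$ is a probability vector and $S_s^{(r)}\in\mathcal E_U$. This is the kernel of Dong et al. (2023). Their area $A$, scale $\tau_z$ and focus bound $\|\psi_s\|\le c$ correspond to

$$\tau^2=\frac{\tau_z^2A}{\pi},\qquad U=\frac{\sqrt{4A^2+\pi^2c^4}+\pi c^2}{2A},\qquad \rho:=\log U.\tag{2}$$

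When all matrices equal $I$, the kernel is $g_\tau(s-s')$, where $g_\tau(x)=\mathcal N(x;2\tau^2I)$. We call this the *stationary model*.

The training objective replaces the spatial integral of each kernel by one. With $\lambda_i=\lambda(t_i,s_i)$ and $H(t)=\int_0^t\nu$, it is

$$\ell=\sum_{i=1}^N\log\lambda_i-\Lambda,\qquad \Lambda=\lambda_0|\mathcal S|T+T\sum_l\gamma_l+\sum_{j=1}^NH(T-t_j).\tag{3}$$

The *exact* log-likelihood has $\int_0^T\int_{\mathcal S}\lambda$ in place of $\Lambda$.

Let $\ell_R$ be the supremum of (3) over all parameters and all continuous fields with $R$ components. Let $\ell_0$ be the supremum over the stationary model, so $\ell_0\le\ell_1\le\ell_2\le\cdots$. The objective depends on the fields only through their values at the events. At distinct locations these values can be chosen freely, and large enough networks approximate any choice (Leshno et al., 1993).

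Our starting point is the envelope

$$\frac{g_{\tau/\sqrt U}(x)}{U\cosh\rho}\;\le\;\mathcal N\big(x;\tau^2(S+S')\big)\;\le\;U\,g_{\tau\sqrt U}(x),\qquad S,S'\in\mathcal E_U,\tag{4}$$

derived in Appendix A. The upper bound is an equality when $S=S'$ has eigenvalue $U$ in the direction of $x$. We then say that the two ellipses are *aligned with* $x$. By averaging, (4) also bounds $\upsilon(s,s')$, with $x=s-s'$.

## 3 A ceiling on the log-likelihood gain

### 3.1 Arbitrary data

**Proposition 1 (Sharp ceiling).** *Let $U\ge1$ and $N\ge2$.*

*(a) For any data, parameters, $R$ and fields, replacing $\upsilon$ by $g_{\tau\sqrt U}$ lowers $\ell$ by at most $(N-1)\rho$. In particular, $\ell_R\le\ell_0+(N-1)\rho$.*

*(b) For each $\epsilon>0$ there are $N$ events with $\ell_0<\infty$ and $\ell_1\ge\ell_0+(N-1)\rho-\epsilon$.*

*(c) If $\mathcal S$ is convex, making the replacement in (a) and dividing $C$ by $U\cosh\rho$ lowers the exact log-likelihood by at most $N(2\rho+\log\cosh\rho)$.*

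(Proved in Appendix B.)

**Remark.** The stationary kernel in (a) depends only on $\tau$ and $U$. The bound of $\rho$ per event therefore also holds on held-out data. Part (a) is valid for every non-negative temporal kernel.

### 3.2 Nearly circular ellipses

For small $\rho$, the attainable gain can be computed from a stationary fit. Fix stationary parameters $\theta$ with objective $\ell(\theta)>-\infty$. Let

$$p_{ij}=\mathbf 1\{t_j<t_i\}\,\nu(t_i-t_j)\,g_\tau(s_i-s_j)/\lambda_i$$

be the probability that event $j$ triggered event $i$. Regard $z_{ij}=s_i-s_j$ as a complex number, and put

$$M=\sum_{i,j}p_{ij},\qquad Z_i=\sum_j(p_{ij}+p_{ji})z_{ij}^2,\qquad \chi=\frac{\sum_i|Z_i|}{2\sum_{i,j}p_{ij}|z_{ij}|^2}\in[0,1].\tag{5}$$

**Proposition 2 (First-order gain).** *Suppose the locations are distinct and $M>0$.*

*(a) We have $\ell_1\ge\ell(\theta)+M(\chi\rho-\rho^2)$.*

*(b) Suppose also that every maximizing sequence of the stationary model converges to $\theta$. Then, for fixed data and uniformly in $R\ge1$,*

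$$\ell_R=\ell_0+\chi M\rho+o(\rho)\qquad\text{as }U\downarrow1.$$

Extra components thus contribute nothing at first order. A large $\chi$ need not indicate a spatial pattern either. If the weights $p_{ij}$ link the events in disjoint pairs, then $\chi=1$ whatever the directions of the pairs. In contrast, the expected benefit of knowing a true non-stationary kernel is of second order.

**Proposition 3 (Expected gain of the true kernel).** *Let $U\le1.1$. Suppose the events on $[0,T]\times\mathbb R^2$ are generated by the model, with an integrable background. The exact log-likelihood of the true model exceeds that of the model with $\upsilon$ replaced by $g_\tau$ by at most $3.3\,(U-1)^2\,\mathbb EN$ in expectation.*

(Both are proved in Appendix B.)

## 4 The log-likelihood gain on pure noise

Expanding $\prod_i\lambda_i$ gives a sum over forests, in which each event is a root or has one earlier parent. When $R=1$, an event must use the same ellipse for its parent and for all its children. The class $\mathcal E_U$ contains on the order of $U$ substantially different ellipses, which suggests a factor $U$ per event. The next result shows that only $\sqrt U$ is available.

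**Proposition 4 (Forest bound).** *For every forest with $N$ vertices and edge set $E$,*

$$\int_{(\mathbb R^2)^E}\ \sup_{S_1,\dots,S_N\in\mathcal E_U}\ \prod_{e=ij\in E}\mathcal N(x_e;S_i+S_j)\,dx\;\le\;\big(2^{15}\sqrt U\big)^N.$$

(Proved in Appendix C.)

For a perfect matching, (4) shows that the integral equals $U^{N/2}$. The power of $U$ is therefore optimal.

**Proposition 5 (Gain on noise).** *Let $T=|\mathcal S|=1$, and let the $N$ events be independent and uniform. Fit the model without landmarks, and put $G_R=(\ell_R-\ell_0)/N$. Let $D$ be the diameter of $\mathcal S$ and $K=7+2\log D$. For each fixed $U>1$, the following hold with probability tending to one as $N\to\infty$.*

*(a) $0\le\ell_0-\ell_*\le32\log N$, where $\ell_*=N\log N-N$ is the maximized homogeneous Poisson log-likelihood.*

*(b) $\frac12\log U-K\le G_1\le\frac12\log U+11$.*

*(c) $\log U-K\le G_R\le\log U$ for all $R\ge2$.*

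*(d) $G_1\ge c_0\min\{\log U,1\}^2$, where $c_0>0$ is an absolute constant.*

(Proved in Appendix D.)

The example behind (c) is simple. Each event points one ellipse at the previous event and the other at the next event, so the noise is fitted as one long chain of transmission.

**Remark.** Exact integration does not remove these gains over $\ell_*$. Keep the values of the fields at the events, and make all ellipses circular outside discs of total area $\eta$. Off those discs, $\upsilon(\cdot,s_j)$ agrees with a probability density, and everywhere $\upsilon\le1/(4\pi\tau^2)$. Its integral is thus at most $1+\eta/(4\pi\tau^2)$. Letting $\eta\to0$ shows that the supremum of the exact log-likelihood is at least $\ell_R$.

## 5 Consequences for the case study in Cali

Dong et al. (2023) use $N=38{,}611$, $A=0.35$ and $c=0.1$. By (2), $U\approx1.0459$ and

$$N\log U<1{,}733.$$

We take the log-likelihoods in their Table 1 to be values of (3) for these data and hyper-parameters. The table below subtracts 1,740, which allows for rounding. The bounds remain valid if the entries are averages over runs, because some run reaches the average.

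| Model | Reported value (s.d.) | Lower bound for a stationary kernel |
|---|---|---|
| ETAS | 48,680 (58) | – |
| $R=1$, no landmarks | 86,710 (772) | 84,970 |
| $R=2$, no landmarks | 91,380 (886) | 89,640 |
| $R=3$, no landmarks | 91,900 (906) | 90,160 |
| $R=3$, with landmarks | 93,310 (937) | 91,570 |

The study reads its improvement over ETAS as evidence for a non-stationary spatial kernel. Without landmarks, the improvement in log-likelihood is 43,220, and a stationary isotropic kernel obtains more than 95% of it. Most of this difference must therefore come from other differences between the two fits.

The step from $R=1$ to $R=3$ is 5,190, about three times the ceiling. It cannot be a difference between maxima. Indeed, the stationary counterpart of the $R=3$ fit belongs to the $R=1$ class, and it beats the reported $R=1$ value by more than 3,400. Incomplete optimization could explain this, as could settings that differ from the stated ones. We have not refitted the data and cannot tell which applies.

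At the same $N$ and $U$, the bound for exact integration over a convex region is below 3,504. The expected gain in Proposition 3 is below 270. Our results do not address the mean absolute errors reported in that study.

## 6 Conclusions

Under objective (3), ellipse fields add at most $\log U$ per event, whatever the number of components or the size of the networks. Raising $U$ lifts this ceiling. However, two unrestricted components then reach it on pure noise, up to a constant per event, so a gain of that size is not evidence of transmission.

Our lower bounds on noise use networks large enough to interpolate at all events. We do not claim them for the small networks of the Cali study, and the dependence on network size remains open. For small $U$, we also leave a gap between $c_0\log^2U$ and $\log U$ for the gain on noise.

## Appendix A. Derivation of the envelope

Let $V=S+S'$. Then $2U^{-1}I\preceq V\preceq2UI$. Minkowski's determinant inequality and the arithmetic–geometric mean inequality give

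$$2\le\sqrt{\det V}\le\tfrac12\operatorname{tr}V\le2\cosh\rho.\tag{6}$$

With $y=|x|^2/4\tau^2$, it follows that

$$\frac{e^{-Uy}}{\cosh\rho}\le4\pi\tau^2\,\mathcal N(x;\tau^2V)\le e^{-y/U}.\tag{7}$$

This is (4). For aligned ellipses, $\det V=4$ and $x^\top V^{-1}x=|x|^2/2U$, so the upper bound is attained.

## Appendix B. Proofs for Section 3

### B.1 Proof of Proposition 1

(a) By (4), the replacement divides each $\lambda_i$ by at most $U$. It changes neither $\Lambda$ nor the intensity at the earliest event.

(b) Fix times $0<t_1<\dots<t_N<T$, a unit vector $v$, and an interior point $s_0$ that is not a landmark. Put $s_i=s_0+\eta iv$ for small $\eta>0$. The constants in $O(\cdot)$ below depend on neither $\eta$ nor the parameters.

Taking $\tau=\eta$ and fixing the other parameters gives

$$\ell_0\ge2(N-1)\log(1/\eta)-O(1).$$

Any isotropic normal density is at most $1/(\pi e|x|^2)$ at $x$. Since $\nu$ is non-increasing, $(t_i-t_j)\nu(t_i-t_j)\le\Lambda$ for $j<i$. All stationary parameters therefore satisfy $\mu(s_i)=O(\Lambda)$ and $\lambda_i=O(\Lambda\eta^{-2})$. The function $N\log\Lambda-\Lambda$ is bounded above, so $\ell_0<\infty$.

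Fix $\delta\in(0,1)$. If $\mu(s_i)>\delta\lambda_i$ for some $i\ge2$, then $\lambda_1=O(\Lambda)$ and $\lambda_i=O(\Lambda/\delta)$. In that case

$$\ell\le2(N-2)\log(1/\eta)+\log(1/\delta)+O(1).$$

So for small $\eta$, parameters with $\ell\ge\ell_0-\delta$ have $\mu(s_i)\le\delta\lambda_i$ for all $i\ge2$.

Take such parameters, align every ellipse with $v$, and divide $\tau^2$ by $U$. Each triggering term is multiplied by exactly $U$. Hence

$$\ell_1\ge\ell_0-\delta+(N-1)\big(\rho+\log(1-\delta)\big),$$

and a small enough $\delta$ gives the claim.

(c) For convex $\mathcal S$ containing $s_j$, the integral $\int_{\mathcal S}g_\tau(s-s_j)\,ds$ decreases in $\tau$. By (4),

$$\int_{\mathcal S}\upsilon(s,s_j)\,ds\ge\frac1{U\cosh\rho}\int_{\mathcal S}g_{\tau\sqrt U}(s-s_j)\,ds.$$

The replacement therefore does not increase the integral term. It divides each $\lambda_i$ by at most $U^2\cosh\rho$. ∎

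### B.2 Proof of Proposition 2

We first prove an inequality for arbitrary weights $p_{ij}\ge0$, $i\ne j$, not all zero, with $M,Z_i,\chi$ defined by (5). Let $S_i$ have eigenvalue $U$ in the direction $\beta_i=\frac12\arg Z_i$, chosen arbitrarily if $Z_i=0$. Put

$$b=\cosh\rho-\chi\sinh\rho\in[1/U,U],\qquad r_{ij}=\frac{\mathcal N(z_{ij};b\tau^2(S_i+S_j))}{g_\tau(z_{ij})}.$$

We claim that

$$\sum_{i,j}p_{ij}\log r_{ij}\ge M(\chi\rho-\rho^2).\tag{8}$$

Convexity of the matrix inverse gives $(S_i+S_j)^{-1}\preceq\frac14(S_i^{-1}+S_j^{-1})$. Also,

$$z^\top S_i^{-1}z=|z|^2\cosh\rho-\operatorname{Re}\big(z^2e^{-2\mathrm i\beta_i}\big)\sinh\rho.$$

By the choice of $\beta_i$,

$$\sum_{i,j}p_{ij}\,z_{ij}^\top(S_i+S_j)^{-1}z_{ij}\le\frac{\cosh\rho}2\sum_{i,j}p_{ij}|z_{ij}|^2-\frac{\sinh\rho}4\sum_i|Z_i|=\frac b2\sum_{i,j}p_{ij}|z_{ij}|^2.$$

Thus the exponential factors make a non-negative contribution to the left side of (8). By (6), the normalizing factors contribute at least $-M\log(b\cosh\rho)$.

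Now $b=\mathbb Ee^{-\rho\zeta}$ for a random sign $\zeta$ with mean $\chi$. Hoeffding's lemma gives $\log b\le-\chi\rho+\rho^2/2$, and likewise $\log\cosh\rho\le\rho^2/2$. This proves (8).

(a) Use these ellipses with the scale $\tau\sqrt b$. The intensity $\lambda_i$ is multiplied by $(1-\sum_jp_{ij})+\sum_jp_{ij}r_{ij}$. By Jensen's inequality, the logarithm of this factor is at least $\sum_jp_{ij}\log r_{ij}$. Sum over $i$ and apply (8).

(b) The lower bound is (a). For the upper bound, take any sequence $U\downarrow1$, any values of $R$, and fits within $\rho^2$ of $\ell_R$. By Proposition 1(a), their stationary counterparts form a maximizing sequence. Their parameters $\theta'$, apart from the fields, therefore converge to $\theta$.

Each matrix of $\mathcal E_U$ is $I+\rho W+O(\rho^2)$, with $W$ symmetric, traceless and of operator norm at most one. These conditions on $W$ are preserved by averaging. Expanding (1) gives, uniformly in $R$,

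$$\frac{\upsilon(s_i,s_j)}{g_\tau(z_{ij})}=1+\frac{\rho}{8\tau^2}\operatorname{Re}\big((a_i+a_j)z_{ij}^2\big)+O(\rho^2),\qquad|a_i|\le1.$$

Since $\log(1+x)\le x$, the objective is at most

$$\ell(\theta')+\frac{\rho}{8\tau^2}\sum_i|Z_i|+O(\rho^2),$$

with $\tau$ and $Z_i$ evaluated at $\theta'$. Here $\ell(\theta')\le\ell_0$. At $\theta$ the derivative in $\tau$ vanishes, which means $\sum p_{ij}|z_{ij}|^2=4\tau^2M$. So the coefficient of $\rho$ tends to $\chi M$. ∎

### B.3 Proof of Proposition 3

Let $\lambda^0$ be the intensity with kernel $g_\tau$. The expected difference is $\mathbb E\iint\Phi(\lambda,\lambda^0)$, where $\Phi(a,b)=a\log(a/b)-a+b$. This function is convex and homogeneous of degree one, hence subadditive. It also satisfies $\Phi(a,b)\le(a-b)^2/b$. The difference is thus at most

$$\mathbb E\sum_jH(T-t_j)\int(r_j-1)^2g_\tau,\qquad r_j(x)=\frac{\upsilon(s_j+x,s_j)}{g_\tau(x)}.$$

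Put $\delta=U-1$. By (7), $|r_j-1|\le e^{\delta y}-1+\delta^2/2$. Under $g_\tau$, the variable $y$ is standard exponential, so

$$\int(r_j-1)^2g_\tau\le\delta^2\left(\sqrt{\frac2{(1-\delta)(1-2\delta)}}+\frac\delta2\right)^2\le2.95\,\delta^2.$$

Finally, $\mathbb EN=\mathbb E\iint\lambda$ and (4) give $\mathbb E\sum_jH(T-t_j)\le U\cosh\rho\;\mathbb EN\le1.105\,\mathbb EN$. ∎

## Appendix C. Derivation of the forest bound

We dominate the integrand by a sum of product densities and count them. Each direction is recorded only as precisely as the incident edges require.

**Labels.** Let $S_i$ have largest eigenvalue $u_i$, with major axis at angle $\pi\alpha_i$, where $\alpha_i\in\mathbb R/\mathbb Z$. Write $\|\cdot\|$ for the distance on $\mathbb R/\mathbb Z$. Put $q_i=\lfloor\log_2u_i\rfloor$.

For an edge $e=ij$, let $q_e=\min\{q_i,q_j\}$. Let $m_e$ be the largest integer in $[0,q_e]$ with $\|\alpha_i-\alpha_j\|\le2^{-m_e}$. Define

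$$P_i=\max_{e\ni i}\Big\{m_e+\frac{q_i-q_e}2\Big\},\tag{9}$$

with $P_i=0$ at isolated vertices.

Round $\alpha_i$ to the nearest point $\hat\alpha_i$ of an equally spaced grid of $\lceil13\cdot2^{P_i}\rceil$ points. Let $\hat S_i$ be the determinant-one matrix with largest eigenvalue $2^{q_i}$ and angle $\pi\hat\alpha_i$.

**Domination.** Fix $e=ij$. Put $V=S_i+S_j$, $u=\min\{u_i,u_j\}$ and $\omega=\pi(\alpha_i-\alpha_j)$. Keeping only the two major axes gives

$$V\succeq u(1-|\cos\omega|)I\succeq\tfrac12u\sin^2\!\omega\;I.$$

If $m_e<q_e$, then $|\sin\omega|\ge2\|\alpha_i-\alpha_j\|>2^{-m_e}$. If $m_e=q_e$, we use $V\succeq u^{-1}I$ instead. In both cases,

$$V\succeq2^{q_e-2m_e-1}I.\tag{10}$$

Rounding applies to $S_i$ a rotation $O_i$ through an angle $\phi_i$ with $|\phi_i|\le2^{-P_i}/8$. By (9) and (10),

$$\big|S_i^{1/2}(O_i^\top-I)x\big|^2\le u_i\phi_i^2|x|^2\le\frac{2^{q_e-2m_e+1}}{64}|x|^2\le\frac{x^\top Vx}{16}.$$

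The same holds for $j$. The vector $(S_i^{1/2}x,S_j^{1/2}x)\in\mathbb R^4$ has length $(x^\top Vx)^{1/2}$, so the two rotations change this length by at most half its value. Rounding the eigenvalues then changes each quadratic form by a factor in $[\frac12,2]$.

Hence $\hat V=\hat S_i+\hat S_j$ satisfies $V\preceq8\hat V\preceq64V$, and

$$\mathcal N(x;V)\le64\,\mathcal N(x;8\hat V)\qquad\text{for all }x.$$

The integral in Proposition 4 is therefore at most $64^N$ times the number of possible labels $(q,m,\hat\alpha)$.

**Counting directions.** Fix $q$ and $m$, and root each tree. A root has at most $14\cdot2^{P_i}$ rounded directions. If $i$ is joined to its parent $j$ by the edge $e$, then $P_i,P_j\ge m_e$, so $\|\hat\alpha_i-\hat\alpha_j\|\le\frac{14}{13}2^{-m_e}$. Given $\hat\alpha_j$, this leaves at most

$$\tfrac{28}{13}\cdot14\cdot2^{P_i-m_e}+1\le32\cdot2^{P_i-m_e}$$

choices. In total there are at most $32^N\,2^{\sum_iP_i-\sum_em_e}$ choices of $\hat\alpha$.

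**Charging vertices to edges.** Let each non-isolated vertex select one edge attaining the maximum in (9). If the edge $e$ is selected $k_e\in\{0,1,2\}$ times, then

$$\sum_iP_i-\sum_em_e\le\frac12\sum_iq_i+\sum_e\Big[k_e\Big(m_e-\frac{q_e}2\Big)-m_e\Big].$$

For $k_e=0,1,2$ the bracket equals $-m_e$, $-q_e/2$ and $m_e-q_e$, respectively. Each is at most $-\min\{m_e,q_e-m_e\}$. We now sum over $m$ and then over $q$, using

$$\sum_{m=0}^{q_e}2^{-\min\{m,q_e-m\}}\le4,\qquad\sum_{0\le q\le\log_2U}2^{q/2}\le4\sqrt U.$$

The integral is at most $(64\cdot32\cdot4\cdot4\sqrt U)^N=(2^{15}\sqrt U)^N$. ∎

## Appendix D. Proof of Proposition 5

### D.1 Upper bounds

With probability tending to one, all pairwise distances in time and in space are at least $N^{-3}$, and some time lies in $[0,\frac12]$. On this event we move the parameters of any $R=1$ fit to a finite grid, leaving the matrices $S_i$ unchanged.

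1. The density $\mathcal N(x;\tau^2V)$ increases in $\tau$ until $2\tau^2=x^\top V^{-1}x$ and then decreases. Projecting $\tau$ onto $[N^{-3}/(2\sqrt U),\,D\sqrt U/2]$ therefore does not lower $\ell$.
2. If $\sigma<N^{-3}$, raise it to $N^{-3}$ with $C\sigma$ fixed. No intensity decreases, and $\Lambda$ does not increase. If $\sigma>N$, lower it to $N$, at a cost of at most $1/(2N)$.
3. Multiply $\lambda_0$ and $C$ by the optimal common factor. Then $\Lambda=N$, so $\lambda_0\le N$. Also $C\le2N^4$, because $\Lambda\ge H(\frac12)\ge CN^{-3}e^{-1/2}$.
4. Round $\lambda_0,C,\sigma,\tau$ up to multiples of $N^{-6}$. Since $\partial_CH\le1$ and $\partial_\sigma H\le C\sqrt{\pi/2}$ on $[0,1]$, the term $\Lambda$ rises by $O(1/N)$. Each intensity falls by a relative amount $O(N^{-3})$ at most.

For large $N$ the total loss is below one. The grid is non-random and has $O(N^{30})$ points.

Fix a grid point, order the events by time, and condition on the times. Expand $\prod_i\lambda_i$ by choosing, for each $i$, the background or one earlier parent. Each choice defines a forest. Bound the supremum over $(S_i)$ of the sum by the sum of the suprema.

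In each term, change variables from the locations to the root locations and the edge displacements. The Jacobian is one. Integrate the roots over $\mathcal S$, which has area one, and enlarge the range of each displacement to $\mathbb R^2$. By scaling and Proposition 4, the spatial factor has expectation at most $B=(2^{15}\sqrt U)^N$. Summing over the forests gives

$$\mathbb E\Big[\sup_{(S_i)}e^{\ell}\,\Big|\,t_1,\dots,t_N\Big]\le B\,e^{-\Lambda}\prod_{i}\Big(\lambda_0+\sum_{j<i}\nu(t_i-t_j)\Big).$$

The factor after $B$ is the likelihood of a temporal Hawkes process on $[0,1]$. Its integral over $t_1<\dots<t_N$ is the probability that this process has exactly $N$ points (Daley and Vere-Jones, 2003, Section 7.2), so it is at most one. Ordered uniform times have density $N!$. Thus

$$\mathbb E\sup_{(S_i)}e^\ell\le B\,N!\le Be\sqrt N\,e^{\ell_*}.$$

Markov's inequality and a union bound over the grid give $\ell_1\le\ell_*+\log B+32\log N$ with probability tending to one. For the stationary model, the same argument applies with $B=1$.

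Taking $C=0$ shows that $\ell_0\ge\ell_*$, which completes (a). The upper bound in (b) follows from $15\log2<11$. The upper bound in (c) is Proposition 1(a).

### D.2 Lower bounds in (b) and (c)

Order the events by time and put $\Delta_i=t_i-t_{i-1}$. Choose $\lambda_0=C=N$, $\sigma=1/N$ and $\tau^2=D^2/U$. Then $\Lambda\le(1+\sqrt{\pi/2})N<2.26N$.

For $R=2$, use the weights $(\frac12,\frac12)$. For each $i\ge2$, align one ellipse of event $i-1$ and one ellipse of event $i$ with $s_i-s_{i-1}$. No event needs more than two ellipses. The equality case of (4) gives

$$\lambda_i\ge Ne^{-N^2\Delta_i^2/2}\cdot\frac14\cdot\frac{Ue^{-1/4}}{4\pi D^2}\ge\frac{NU}{65D^2}\,e^{-N^2\Delta_i^2/2}.\tag{11}$$

Uniform spacings are normalized independent exponential variables, so $N\sum_i\Delta_i^2\to2$ in probability. Therefore

$$(\ell_2-\ell_*)/N\ge\rho-\log(65D^2)-2.26-o_P(1).$$

For $R=1$, align only the pairs $(1,2),(3,4),\dots$. Then (11) holds for even $i$, and $\lambda_i\ge N$ for all other $i$. This gives the same bound with $\rho/2$ in place of $\rho$, since $D\ge1$. Part (a) and $\log65+2.26<7$ finish the proof.

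### D.3 Proof of (d)

Use the original independent labeling, and put $\xi_i=N^{1/3}(t_i,s_i)$. These points are uniform on a region of volume $N$.

We need a law of large numbers. Let $h:\mathbb R^3\to\mathbb C$ be bounded, integrable and vanishing at infinity. Put $W_i=\sum_{j\ne i}h(\xi_i-\xi_j)$, and let $W$ be the sum of $h$ over a unit-rate Poisson process on $\mathbb R^3$. Then

$$\frac1N\sum_i|W_i|^p\to\mathbb E|W|^p\quad\text{in probability},\qquad p=1,2.\tag{12}$$

To see this, condition on the first two unscaled points, which are almost surely distinct interior points. Apart from a factor tending to one, the joint characteristic function of $(W_1,W_2)$ has the form $(1+J_N/N)^{N-2}$. The two rescaled points move away from each other and from the boundary. So $J_N$ tends to the sum of two Poisson characteristic exponents, and $(W_1,W_2)$ tends in law to two independent copies of $W$. All moments of $W_1$ are bounded uniformly in $N$. The average in (12) thus has convergent mean and vanishing variance.

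Let $f(t)=\sqrt{2/\pi}\,e^{-t^2/2}\mathbf 1\{t>0\}$, $k(t,z)=f(t)g_1(z)$ and $k_{ij}=k(\xi_i-\xi_j)$. Form the quantities (5) in the rescaled coordinates, with weights $k_{ij}$. Apply (12) to the functions

$$k,\qquad |z|^2k,\qquad z^2\big(k(t,z)+k(-t,-z)\big).$$

We obtain $M/N\to1$ and $\chi\to\chi_0$, an absolute constant. It is positive because the third Poisson sum has positive variance.

Put $\rho'=\min\{\rho,\chi_0/2\}$. Apply (8) with axis ratio $e^{\rho'}\le2$, and set $X_i=\sum_jk_{ij}r_{ij}$. Since $r\ge1+\log r$, with probability tending to one,

$$\frac1N\sum_i(X_i-1)\ge\frac{\chi_0\rho'}3.$$

By (4), $k_{ij}r_{ij}$ is at most the value of $f(t)e^{-|z|^2/16}$ at $\xi_i-\xi_j$. By (12), there is an absolute constant $K_1\ge1$ such that $N^{-1}\sum_i(X_i-1)^2\le K_1$ with probability tending to one.

For $0<a\le\frac12$, use these ellipses with

$$\sigma=N^{-1/3},\qquad\tau=\sqrt b\,N^{-1/3},\qquad\lambda_0=(1-a)N,\qquad\nu(t)=\frac a\sigma f(t/\sigma).$$

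Then $\Lambda\le N$ and $\lambda_i=N\big(1+a(X_i-1)\big)$. The inequality $\log(1+x)\ge x-x^2$, valid for $x\ge-\frac12$, gives

$$\frac{\ell_1-\ell_*}N\ge\frac{a\chi_0\rho'}3-a^2K_1.$$

The choice $a=\chi_0\rho'/(6K_1)$ makes the right side $(\chi_0\rho')^2/(36K_1)$. Together with (a), this proves (d). ∎
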